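# Slow Convergence of the Proximal Point-Like Method for Updating Mass and Stiffness Matrices on Open Sets of Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Wang update sparse positive semidefinite mass and stiffness matrices by a proximal point-like method, whose convergence they prove when an associated variational inequality is solvable. For positive lumped masses and order $n\ge4$, we show that solvability holds for all data only if the stiffness pattern consists of decoupled full blocks. The failure can also be stable under perturbation. For every $d\ge1$ we construct a banded pattern of order $8d+4$ and an open set of data, with two modes and positive definite analytical matrices, on which the inequality is unsolvable and the error after $k$ iterations has exact order $k^{-1/(2^{d+1}-1)}$. For suitable structures with massless degrees of freedom, an exact model and arbitrarily small Gaussian noise give a comparable lower bound with probability close to one. Conversely, the matrix iterates converge for all data, with error $O(k^{-1/(2^{2n+2}-2)})$.

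**Key words:** model updating; proximal point method; matrix linear variational inequality; error bound; lower bound

## 0 Introduction

A finite element model of an undamped structure is described by analytical mass and stiffness matrices $M_a,K_a$ of order $n$. A vibration test supplies eigenvalues $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and a mode shape matrix $X\in\mathbb R^{n\times m}$ of full column rank. Model updating seeks the nearest positive semidefinite pair $(M,K)$ which retains the zeros of $(M_a,K_a)$ and satisfies

$$KX=MX\Lambda. \tag{1}$$

Yuan [1-2] treated the correction of the stiffness matrix through a matrix linear variational inequality (MLVI). Dai and Wang [3] extended this approach to both matrices and proved global convergence of a proximal point-like method. However, they give no rate, and their proof assumes that the MLVI is solvable, that is, that Lagrange multipliers exist. Their method is a relaxed form of the primal-dual method of Refs. [4-5]. For the unrelaxed method, Malitsky [6] obtained convergence results for averaged iterates without multipliers. Recently, Jiang [7] proved its local linear convergence for semidefinite programs under regularity assumptions.

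Degenerate semidefinite systems are known to behave badly. Sturm [8] bounded their Hölder exponent in terms of the singularity degree, and showed by repeated squaring that it can be exponentially small. Drusvyatskiy et al. [9] derived rates for alternating projections from this bound. Tanigawa [10] constructed sparse completion problems whose singularity degree grows linearly with the order. These examples use specially placed data. In contrast, conic programs are well behaved when all their coefficients are generic [11], and generic universally rigid frameworks have singularity degree at most one [12-13]. One might therefore expect measurement noise to justify the assumption of Ref. [3].

In this paper, we show that it does not. Noise changes $X$ and $\Lambda$ but leaves the sparsity pattern fixed, and a suitable pattern enforces repeated squaring on an open set of data. We borrow repeated squaring from Ref. [8], and the gluing of stress matrices with cancellation on a common edge from rigidity theory [14]. The new ingredients are a ten-vertex cell which performs one squaring under open conditions on two mode shapes, and a matching analysis of the last iterate. To our knowledge, no such example was known for model updating.

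We use Frobenius inner products and norms. $S[V]$ is the principal submatrix indexed by $V$, and $e_v$ is a coordinate vector. The graph of a symmetric matrix has an edge for each nonzero off-diagonal pair. Positive constants $c,C$ and those in $O(\cdot)$ may depend on the data and, for iterates, on the parameters and the starting point.

Section 1 collects preliminary facts. Section 2 studies solvability of the MLVI and presents the construction. Section 3 determines the convergence rate. Section 4 gives the open set and the noisy example, and Section 5 concludes.

## 1 Preliminaries

### 1.1 The updating problem

Write $z=(M,K)$ and $z_a=(M_a,K_a)$. Let $\mathcal C$ be the self-dual cone of positive semidefinite pairs. Let $T_M,T_K$ be the zero-one matrices marking the zeros of $M_a,K_a$, and set

$$Az=\big((KX-MX\Lambda)^{\mathrm T},\ M*T_M,\ K*T_K\big),$$

where $*$ is the Hadamard product. Problem (4) of Ref. [3] is

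$$\min f(z)=\tfrac12\|z-z_a\|^2\quad\text{s.t.}\quad z\in\mathcal F:=\mathcal C\cap\ker A. \tag{2}$$

Its unique solution $z^*=(M^*,K^*)$ is a projection onto a closed convex cone. Hence

$$\langle z_a-z^*,z^*\rangle=0,\qquad \langle z_a-z^*,z\rangle\le\|z_a-z^*\|\operatorname{dist}(z,\mathcal F)\quad\forall z. \tag{3}$$

With the three multiplier matrices collected in $y$, the MLVI of Ref. [3] reads

$$z\in\mathcal F,\qquad w:=z-z_a-A^*y\in\mathcal C,\qquad\langle w,z\rangle=0.$$

Any solution has $z=z^*$.

We say that *the error bound holds with exponent $\theta$* if $\operatorname{dist}(z,\mathcal F)=O(\|Az\|^\theta)$ on each bounded subset of $\mathcal C$.

**Lemma 1** [8] Let $\mathcal L$ be a subspace of the symmetric matrices of order $N$. On each bounded set of positive semidefinite matrices $Y$, the distance from $Y$ to the positive semidefinite part of $\mathcal L$ is $O(\operatorname{dist}(Y,\mathcal L)^{2^{-N}})$.

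Applied to $\mathrm{diag}(M,K)$, this gives the error bound with exponent $2^{-2n}$ for all data.

A *descent arc of order* $\nu\ge2$ is a bounded family $z(\tau)\in\mathcal C$, defined for small $\tau>0$, such that

$$\langle z_a-z^*,z(\tau)\rangle\ge c\tau,\qquad \|Az(\tau)\|\le C\tau^\nu.$$

**Lemma 2** If a descent arc of order $\nu$ exists, then

$$z-z_a-A^*y\in\mathcal C\quad\Longrightarrow\quad\|z-z^*\|\ge c(1+\|y\|)^{-1/(\nu-1)}. \tag{4}$$

In particular, the MLVI has no solution.

**Proof** We have

$$0\le\langle z-z_a-A^*y,z(\tau)\rangle\le C\|z-z^*\|-c\tau+C\|y\|\tau^\nu.$$

Take for $\tau$ a small constant multiple of $(1+\|y\|)^{-1/(\nu-1)}$. ∎

### 1.2 The proximal point-like method

Let $\mathcal R$ multiply the two blocks of $z$ by fixed positive parameters, and let $\mathcal S$ do the same for the three blocks of $y$. With $u=(z,y)$ and $P_{\mathcal C}$ the projection onto $\mathcal C$, Algorithm 1 of Ref. [3] is

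$$\begin{aligned}
\tilde y^k&=y^k-\mathcal S^{-1}Az^k,\\
\tilde z^k&=P_{\mathcal C}\big[(I+\mathcal R)^{-1}(\mathcal Rz^k+z_a+A^*(2\tilde y^k-y^k))\big],\\
u^{k+1}&=u^k-\gamma(u^k-\tilde u^k).
\end{aligned}\tag{5}$$

By a *run* we mean this iteration with any starting point, any $\gamma\in(0,2)$, and any parameters for which

$$H=\begin{pmatrix}\mathcal R&-A^*\\-A&\mathcal S\end{pmatrix}$$

is positive definite. This includes all parameters satisfying condition (20) of Ref. [3]. We write $\langle u,u'\rangle_H=\langle u,Hu'\rangle$.

### 1.3 Stress matrices

Let $X$ have two columns, and let $X_V$ denote its rows indexed by $V$. A *stress* on $V$ is a symmetric matrix $S$ with $SX_V=0$. Stresses are extended by zero to larger index sets.

**Lemma 3** Let $I\subset V$ be a pair of indices with $X_I$ invertible.

(1) The map $S\mapsto S[V\setminus I]$ is a linear bijection from the stresses on $V$ onto the symmetric matrices. Its inverse is $B\mapsto T^{\mathrm T}BT$ for a fixed matrix $T$.

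(2) Let $V=V'\cup V''$ and $V'\cap V''=I$. A stress $S$ with no entries between $V'\setminus I$ and $V''\setminus I$ is a sum of stresses $S'$ on $V'$ and $S''$ on $V''$, depending linearly on $S$. If the eigenvalues of $S$ are at least $-\varepsilon$, where $\varepsilon\ge0$, those of $S',S''$ are at least $-C\varepsilon$.

**Proof** Put $T\chi=\chi_{V\setminus I}-X_{V\setminus I}X_I^{-1}\chi_I$. Subtracting $X_VX_I^{-1}\chi_I$ from $\chi$ does not change $\chi^{\mathrm T}S\chi$, so $S=T^{\mathrm T}S[V\setminus I]T$. Conversely, $T^{\mathrm T}BT$ is a stress with principal submatrix $B$. This proves (1).

For (2), use (1) to extend $S[V'\setminus I]$ and $S[V''\setminus I]$ to stresses $S'$ and $S''$. The stress $S-S'-S''$ has zero principal submatrix on $V\setminus I$, so it vanishes. The eigenvalue bound follows from the form of the extension. ∎

## 2 Solvability of the Matrix Linear Variational Inequality

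### 2.1 Patterns which are solvable for all data

**Theorem 1** Let $G$ be a graph on $n\ge4$ vertices. The following are equivalent.

(1) The MLVI is solvable whenever $M_a\succ0$ is diagonal, $K_a\succ0$ has graph $G$, $X$ has full column rank and $\Lambda\succeq0$.

(2) Every connected component of $G$ is complete.

**Proof** Assume (2). Take $z\in\mathcal C$ and put $\varepsilon=\|Az\|$. Its projection $z'$ onto $\ker A$ is within $O(\varepsilon)$ of $z$ and is block diagonal. We correct each block separately, writing $X$ for its rows.

Consider the polyhedral cone of diagonal $M\succeq0$ for which $X^{\mathrm T}MX$ commutes with $\Lambda$. Let $M^\circ$ be a member with maximal support. By (1) of Section 0, $M'$ satisfies the commutation relation, and its entries are at least $-C\varepsilon$. Hoffman's bound [15] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Thus $M'$ is $O(\varepsilon)$ outside the support of $M^\circ$. Hence $z'$ is within $O(\varepsilon)$ of some $z''\in\ker A$ whose masses vanish outside that support.

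Let $B=X^{\mathrm T}M^\circ X$, and define, using Moore–Penrose inverses,

$$K^\circ=M^\circ X\Lambda B^+X^{\mathrm T}M^\circ+(I-XX^+).$$

The pair $z^\circ=(M^\circ,K^\circ)$ is feasible, and $\ker K^\circ=\{Xb:M^\circ X\Lambda b=0\}$. Therefore $M''$ and $K''$ annihilate $\ker M^\circ$ and $\ker K^\circ$, respectively. Their eigenvalues are at least $-C\varepsilon$, so $z''+C'\varepsilon z^\circ$ is feasible for a constant $C'$.

We have shown that $\operatorname{dist}(z,\mathcal F)\le C\|Az\|$ on $\mathcal C$. By Eq. (3), the convex function $\langle z^*-z_a,z\rangle+C\|Az\|$ attains its minimum over $\mathcal C$ at zero when $C$ is large. The subdifferential sum rule gives $y$ with $z^*-z_a-A^*y\in\mathcal C$. This pair is orthogonal to $z^*$, so the MLVI is solvable.

If (2) fails, there are edges $ac,bc$ with $a,b$ nonadjacent. Choose a fourth vertex $v$, and let

$$X=[e_a+e_b+e_v,\ e_a+e_b],\qquad\Lambda=\mathrm{diag}(1,2).$$

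For a feasible pair, symmetry of $X^{\mathrm T}MX\Lambda$ gives $M_{aa}=M_{bb}=0$. Then $K(e_a+e_b)=0$ and $K_{ab}=0$, so rows $a,b$ of $K$ vanish. The projection of $(I,I)$ onto $\mathcal F$ is thus obtained by setting these rows to zero.

Take $M_a=I$, and take $K_a$ close to $I$ with graph $G$ and $(K_a)_{ac}>(K_a)_{bc}$. Then $K^*$ is positive definite outside $\{a,b\}$. For large $C$, the matrices $M^*$ and

$$K^*+\tau\big[(e_a-e_b)e_c^{\mathrm T}+e_c(e_a-e_b)^{\mathrm T}\big]+C\tau^2(e_ae_a^{\mathrm T}+e_be_b^{\mathrm T})$$

form a descent arc of order two. Lemma 2 completes the proof. ∎

This counterexample uses exact coincidences in $X$. We now remove the need for them and raise the order to $2^d$.

### 2.2 A squaring cell

A *cell* has vertices $p,q$ and $a_i,a_i',b_i,b_i'$ $(i=1,2)$. Its edges are

- the edge $pq$;
- the edges of the four triangles $pa_ia_i'$ and $qb_jb_j'$;
- the eight *cross edges* $a_ib_j$ and $a_i'b_j'$ $(i,j=1,2)$.

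The nonadjacent pair $(a_1,a_2')$ is its *input*, and the adjacent pair $(a_2,b_1)$ is its *output*. A *cell stress* is a stress whose off-diagonal entries lie on the edges and the input.

Suppose $x_{v1}\ne0$ on the cell, and put $t_v=x_{v2}/x_{v1}$. Define

$$\xi_v=x_{v1}(t_v-t_p),\qquad\eta_v=x_{v1}(t_q-t_v).$$

Let $\rho_v=\eta_v/\xi_v$ on the four $a$-vertices and $\rho_v=\xi_v/\eta_v$ on the four $b$-vertices. Set

$$\alpha_i=\rho_{a_i}-\rho_{a_i'},\qquad\beta_j=\rho_{b_j'}-\rho_{b_j}.$$

Let $Z$ be the symmetric matrix indexed by $a_1,a_2,b_1,b_2$ with diagonal $(\alpha_1,\alpha_2,\beta_1,\beta_2)$, with $Z_{a_1a_2}=Z_{b_1b_2}=0$, and with

$$2Z_{a_ib_j}=\alpha_i\rho_{b_j}+\beta_j\rho_{a_i}=\alpha_i\rho_{b_j'}+\beta_j\rho_{a_i'}. \tag{6}$$

The second equality is an identity in the data. This is why the construction survives perturbation.

The cell is *admissible* if $t_p$ and $t_q$ differ from each other and from the other eight values, and

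$$t_{a_1}\ne t_{a_2'},\qquad\alpha_1\ne\alpha_2,\qquad Z\succ0.$$

These conditions are open.

Let $V_0$ consist of the eight vertices other than $p,q$. Let $D$ be diagonal, with entries $\xi_v$ on the $a$-vertices and $\eta_v$ on the $b$-vertices. The *form* of a stress $S$ is $Q(\chi)=\chi^{\mathrm T}DS[V_0]D\chi$. By Lemma 3, $S\succeq0$ if and only if $Q\ge0$. We also use the four-dimensional subspace

$$\mathcal N=\{\chi:\chi_{a_i}=\chi_{a_i'},\ \chi_{b_j}=\chi_{b_j'}\},$$

with the unprimed entries as coordinates.

**Lemma 4** Let the cell be admissible.

(1) The forms of the cell stresses are exactly

$$Q=\sum_{v\in\{a_1,a_2,b_1,b_2\}}s_v(\chi_v-\chi_{v'})^2+\sigma(\chi_{a_1}-\chi_{a_2'})^2+\sum_{vw\ \mathrm{cross}}\varphi_{vw}(\rho_w\chi_v^2-2\chi_v\chi_w+\rho_v\chi_w^2), \tag{7}$$

with arbitrary real coefficients. The input and output entries of $S$ are fixed nonzero multiples of $\sigma$ and $\varphi_{a_2b_1}$, respectively.

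(2) If a cell stress $S$ and $\varepsilon\ge0$ range over bounded sets and $S\succeq-\varepsilon I$, then $\varphi_{vw}^2=O(|\sigma|+\varepsilon)$ for every cross edge.

(3) There is a cell stress $W$ with $\sigma=0$ and $\varphi_{a_2b_1}\ne0$ whose form vanishes on $\mathcal N$. There is a cell stress $P$ with $\sigma=1$ whose form is positive definite on $\mathcal N$.

**Proof** (1) The vectors $\xi,\eta$ span the column space of $X$ on the cell, and $\xi_p=\eta_q=0$. For an $a$-vertex $v$, the requirement $S_{vq}=0$ is therefore equivalent to $(S[V_0]\xi_{V_0})_v=0$. For a $b$-vertex, $S_{vp}=0$ is equivalent to $(S[V_0]\eta_{V_0})_v=0$. These eight equations determine the diagonal of $DS[V_0]D$ from its thirteen permitted off-diagonal entries, and give Eq. (7).

(2) By Eq. (6), the restriction to $\mathcal N$ of each cross term is orthogonal to $Z$. Hence

$$\langle Z,Q|_{\mathcal N}\rangle=(\alpha_1+\alpha_2)\sigma.$$

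The form $Q'=Q+C\varepsilon\|\chi\|^2$ is positive semidefinite. Since $Z\succ0$, we obtain $Q'|_{\mathcal N}=O(|\sigma|+\varepsilon)$. For a cross edge $vw$ with $w\in\{b_j,b_j'\}$, the bilinear form of $Q'$ takes the value $-\varphi_{vw}$ on $e_v$ and $e_{b_j}+e_{b_j'}\in\mathcal N$. The Cauchy–Schwarz inequality gives the claim.

(3) Let $W_{ij}$ have $\varphi_{a_ib_j}=-\varphi_{a_i'b_j'}=1/(\alpha_i\beta_j)$ and all other coefficients zero. On $\mathcal N$ its form is

$$\chi_{b_j}^2/\beta_j-\chi_{a_i}^2/\alpha_i. \tag{8}$$

Thus we may take $W=W_{11}-W_{12}-W_{21}+W_{22}$.

Choose $\mu$ with $\sqrt{\alpha_1\alpha_2}<\mu<(\alpha_1+\alpha_2)/2$. The form

$$\frac{\mu}{\alpha_1}\chi_{a_1}^2-2\chi_{a_1}\chi_{a_2}+\frac{\mu}{\alpha_2}\chi_{a_2}^2+\Big(\frac{\alpha_1+\alpha_2}{2}-\mu\Big)\Big(\frac{\chi_{b_1}^2}{\beta_1}+\frac{\chi_{b_2}^2}{\beta_2}\Big)$$

is positive definite on $\mathcal N$. It differs from $(\chi_{a_1}-\chi_{a_2})^2$ by a diagonal form orthogonal to $Z$. The forms (8) span all such diagonal forms, which gives $P$. ∎

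For each of the four triangles $T$, let $R_T$ be the stress with the corresponding form $(\chi_v-\chi_{v'})^2$. By Lemma 3 it is positive semidefinite of rank one. It is supported on $T$, and all its entries there are nonzero because $\alpha_i,\beta_j\ne0$.

### 2.3 A chain of cells

Take $d$ cells. For $l<d$, identify the output of cell $l$ with the input of cell $l+1$, in the stated order, and delete the edge joining this pair. The resulting connected graph $G_d$ has a vertex set $U$ of size $8d+2$. Its $4d$ cell triangles are edge-disjoint, so the $R_T$ are linearly independent. Let $\Pi$ be the orthogonal projection onto their span. Let $W_l,P_l$ be the stresses constructed in Lemma 4(3) for cell $l$.

Let $M_a$ be diagonal, with zero masses permitted, and let $K_a$ have nonzero diagonal. Suppose that the graph of $K_a$ consists of $G_d$, an arbitrary *host* graph on the remaining vertices, and one connecting edge $oh$. Here $o$ is the vertex $a_1$ of the first cell and $h$ belongs to the host. For $m=2$, consider the following conditions.

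- **(C1)** $x_{v1}\ne0$ on $U\cup\{h\}$, and every cell is admissible.
- **(C2)** $(t_v-t_h)(\lambda_2t_v-\lambda_1t_h)<0$ for all $v\in U$.
- **(C3)** $\Pi K_a[U]$ has positive coefficients in the basis $R_T$, and $\langle K_a[U]-\Pi K_a[U],W_d\rangle\ne0$.
- **(C4)** Problem (2) for the host blocks of $M_a,K_a$ and the host rows of $X$ has a positive definite solution pair.

**Theorem 2** Under (C1)–(C3) there is a descent arc of order $2^d$, so the MLVI has no solution. If (C4) also holds, then the error bound holds with exponent $2^{-d}$, and $z^*$ lies in the relative interior of $\mathcal F$.

**Proof** *Step 1: separating the chain from the host.* Let $z$ range over a bounded subset of $\mathcal C$, and put $\varepsilon=\|Az\|$. Its projection $(M',K')$ onto $\ker A$ is within $O(\varepsilon)$ of $z$, so its eigenvalues are at least $-C\varepsilon$.

The vector $\zeta=X(-t_h,1)^{\mathrm T}$ vanishes at $h$. The rows of Eq. (1) in $U$ therefore give

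$$\zeta_U^{\mathrm T}K'[U]\zeta_U=\sum_{v\in U}M'_{vv}\,x_{v1}^2(t_v-t_h)(\lambda_2t_v-\lambda_1t_h).$$

The left side and all $M'_{vv}$ are at least $-C\varepsilon$. By (C2), $M'[U]=O(\varepsilon)$. Multiplying the same rows by $X_U^{\mathrm T}$ and taking the skew-symmetric part gives

$$K'_{oh}\,x_{o1}x_{h1}(t_h-t_o)=(\lambda_2-\lambda_1)\sum_{v\in U}M'_{vv}x_{v1}x_{v2}.$$

Hence $K'_{oh}=O(\varepsilon)$. It follows that $z$ is within $O(\varepsilon)$ of some $z''\in\ker A$ with $M''[U]=0$ and $K''_{oh}=0$. The host blocks of $z''$ satisfy the linear constraints of the host, and $K''[U]$ is a stress.

*Step 2: the feasible cone.* By Lemma 3(2), $K''[U]=\sum_lS_l$ with bounded cell stresses $S_l\succeq-C\varepsilon I$. The zero at the first input gives $\sigma_1=0$. The zero at each identified pair makes $\sigma_{l+1}$ a fixed multiple of the output coefficient of $S_l$.

By Lemma 4(2) and induction, all cross coefficients of $S_l$ are $O(\varepsilon^{2^{-l}})$. Evaluating Eq. (7) at coordinate vectors then gives $s_v\ge-C\varepsilon^{2^{-d}}$. Therefore

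$$\operatorname{dist}\big(K''[U],\operatorname{cone}\{R_T\}\big)=O(\varepsilon^{2^{-d}}). \tag{9}$$

The case $\varepsilon=0$ shows that $\mathcal F$ is the orthogonal product of the feasible cone of the host and $\operatorname{cone}\{R_T\}$, with $M[U]=0$ and $K_{oh}=0$. The reverse inclusion is immediate. By (C3), $K^*[U]=\Pi K_a[U]$.

Under (C4), adding an $O(\varepsilon)$ multiple of the host solution makes the host blocks of $z''$ feasible. Together with Eq. (9), this proves the error bound. Both factors of $z^*$ are then relative interior points.

*Step 3: the arc.* Let $S_l^*$ be the sum of the four triangle terms of $K^*[U]$ in cell $l$. For a constant $B$ to be chosen, set

$$\sigma_{d+1}=\tau,\qquad\sigma_l=B\sigma_{l+1}^2,\qquad S_l(\tau)=S_l^*+\sigma_lP_l+\omega_lW_l\quad(1\le l\le d).$$

Take $\omega_d=\pm\tau$. For $l<d$, choose $\omega_l$ so that the output entry of $S_l(\tau)$ cancels the input entry of $S_{l+1}(\tau)$. Then $|\omega_l|\le C(\sigma_l+\sigma_{l+1})$ for all $l$, with $C$ independent of $B$. For small $\tau$ this gives $\omega_l^2\le4C^2\sigma_l/B$.

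The form of $S_l^*$ has kernel $\mathcal N$ and is positive definite on $\mathcal N^\perp$. For small $\tau$, the form of $S_l(\tau)$ is therefore uniformly positive definite on $\mathcal N^\perp$. Its Schur complement on $\mathcal N$ has smallest eigenvalue at least $c\sigma_l-C'(\sigma_l^2+\omega_l^2)$, with $c,C'$ independent of $B$. This is positive if $B$ is fixed large and $\tau$ is small.

Replace $K^*[U]$ in $z^*$ by $\sum_lS_l(\tau)$ to obtain $z(\tau)\in\mathcal C$. The only violated constraint is the zero at the first input. Thus

$$\|Az(\tau)\|=O(\sigma_1)=O(\tau^{2^d}),\qquad z(\tau)=z^*\pm\tau(0,W_d)+O(\tau^2).$$

By Eq. (3) and (C3), one of the two signs gives a descent arc. ∎

## 3 Convergence Rate of the Proximal Point-Like Method

The Fejér monotonicity used in Ref. [3] requires a solution of the MLVI. We replace it by a descent function. For a run, put

$$g^k=u^k-\tilde u^k,\quad \ell_k=\|g^k\|_H,\quad r^k=\mathcal Rg_z^k-A^*g_y^k,\quad w^k=\tilde z^k-z_a-A^*\tilde y^k-r^k.$$

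Equation (5) gives

$$Hg^k=(r^k,A\tilde z^k),\qquad \tilde z^k,w^k\in\mathcal C,\qquad\langle w^k,\tilde z^k\rangle=0. \tag{10}$$

In particular, $r^k$, $A\tilde z^k$ and $z^k-\tilde z^k$ are $O(\ell_k)$. Let $L(z,y)=f(z)-\langle y,Az\rangle$ and $L_k=L(\tilde z^k,\tilde y^k)$.

**Lemma 5** For all data and every run, $\ell_k$ is nonincreasing. For a sufficiently large constant $B$, the numbers $\Phi_k=f(z^*)-L_k+B\ell_k^2$ satisfy

$$\Phi_k\ge\langle w^k,z^*\rangle+\tfrac14\|\tilde z^k-z^*\|^2\ge0,\qquad\Phi_k-\Phi_{k+1}\ge\tfrac\gamma2\ell_k^2. \tag{11}$$

**Proof** Let $\Delta$ denote the forward difference in $k$. By Eq. (10),

$$\langle\Delta g,\Delta\tilde u\rangle_H=\|\Delta\tilde z\|^2-\langle\Delta w,\Delta\tilde z\rangle\ge\|\Delta\tilde z\|^2.$$

Substituting $\Delta\tilde u=-\gamma g^k-\Delta g$ yields

$$\ell_k^2-\ell_{k+1}^2\ge\tfrac2\gamma\|\Delta\tilde z\|^2+\big(\tfrac2\gamma-1\big)\|\Delta g\|_H^2.$$

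Write the left side as $\delta_k^2$, where $0\le\delta_k\le\ell_k$. Then $\Delta\tilde z$ and $\Delta g$ are $O(\delta_k)$. So is $g_z^k=-(\Delta\tilde z+\Delta g_z)/\gamma$. Consequently,

$$\Delta\tilde y=-\gamma g_y^k+O(\delta_k),\quad A\tilde z^{k+1}=\mathcal Sg_y^k+O(\delta_k),\quad\langle g_y^k,\mathcal Sg_y^k\rangle=\ell_k^2+O(\ell_k\delta_k).$$

Expanding the quadratic $L(\cdot,\tilde y^k)$ gives

$$L(z,\tilde y^k)-L_k=\langle w^k,z\rangle+\langle r^k,z-\tilde z^k\rangle+\tfrac12\|z-\tilde z^k\|^2. \tag{12}$$

Taking $z=\tilde z^{k+1}$, we obtain

$$L_{k+1}-L_k\ge\langle r^k,\Delta\tilde z\rangle-\langle\Delta\tilde y,A\tilde z^{k+1}\rangle\ge\gamma\ell_k^2-C\ell_k\delta_k\ge\tfrac\gamma2\ell_k^2-B\delta_k^2.$$

This is the descent inequality in Eq. (11). The lower bound follows from Eq. (12) at $z=z^*$, since $\langle r^k,z^*-\tilde z^k\rangle\ge-\|r^k\|^2-\frac14\|z^*-\tilde z^k\|^2$. ∎

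Lemma 5 shows that $\tilde z^k$ is bounded and $\sum_k\ell_k^2<\infty$. Monotonicity of $\ell_k$ and the Cauchy–Schwarz inequality give

$$\ell_k=o(k^{-1/2}),\qquad\|\tilde y^k\|=O(k^{1/2}),\qquad\ell_k^2\le C\Phi_{\lceil k/2\rceil}/k\quad(k\ge1). \tag{13}$$

**Theorem 3** Suppose the error bound holds with exponent $\theta\in(0,\frac12]$, and let $\kappa=\theta/(2-\theta)$. Every run satisfies

$$\|z^k-z^*\|=O(k^{-\kappa/2}),\qquad\ell_k=O(k^{-(1+\kappa)/2}),\qquad\|\tilde y^k\|=O(k^{(1-\kappa)/2}).$$

If $z^*$ lies in the relative interior of $\mathcal F$, then $\|z^k-z^*\|=O(k^{-\kappa})$. For arbitrary data, whether or not the MLVI is solvable, $\|z^k-z^*\|=O(k^{-1/(2^{2n+2}-2)})$.

**Proof** By convexity, Eq. (3) and the error bound,

$$f(z^*)-f(\tilde z^k)\le\langle z_a-z^*,\tilde z^k-z^*\rangle\le C\ell_k^\theta.$$

Since $\ell_k$ is bounded, it follows that

$$\Phi_k\le C(\ell_k^\theta+\|\tilde y^k\|\ell_k). \tag{14}$$

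For $\bar u=(z^*,0)$, Eq. (10) gives

$$\langle g^k,\tilde u^k-\bar u\rangle_H=\langle\tilde z^k-z_a,\tilde z^k-z^*\rangle+\langle w^k,z^*\rangle\ge-C\ell_k^\theta.$$

Expanding the last line of Eq. (5), we obtain

$$\|u^{k+1}-\bar u\|_H^2\le\|u^k-\bar u\|_H^2-\gamma(2-\gamma)\ell_k^2+C\ell_k^\theta. \tag{15}$$

Let $B_k=\max\{1,\max_{1\le j\le k}j^\kappa\Phi_j\}$, and note that $\theta(1+\kappa)/2=\kappa<1$. For $1\le j\le k$, Eqs. (13), (15) and (14) give, in turn,

$$\ell_j^2\le CB_k\,j^{-1-\kappa},\qquad\|\tilde y^j\|^2\le CB_k^{\theta/2}j^{1-\kappa},\qquad\Phi_j\le CB_k^{1/2+\theta/4}j^{-\kappa}.$$

Thus $B_k\le CB_k^{3/4}$ with $C$ independent of $k$, so $B_k$ is bounded. Together with Eq. (11), this proves the first three estimates. Lemma 1 then gives the estimate for arbitrary data.

Now let $z^*$ be a relative interior point, and let $P_0$ be the orthogonal projection onto the span of $\mathcal F$. Then $P_0(z_a-z^*)=0$ and $P_0A^*=0$, so

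$$P_0w^k=P_0(\tilde z^k-z^*-r^k).$$

The functional $\langle w^k,\cdot\rangle$ is nonnegative on a fixed ball about $z^*$ in this span. Hence $\|P_0w^k\|\le C\langle w^k,z^*\rangle\le C\Phi_k$. Also,

$$\|(I-P_0)(\tilde z^k-z^*)\|\le\operatorname{dist}(\tilde z^k,\mathcal F)\le C\ell_k^\theta.$$

Each of $\Phi_k$, $\ell_k^\theta$ and $\ell_k$ is $O(k^{-\kappa})$, which completes the proof. ∎

**Theorem 4** For the data of Section 2.3 under (C1)–(C3), every run satisfies

$$\|z^k-z^*\|\ge c\,k^{-1/(2^{d+1}-2)} \tag{16}$$

for all large $k$. If (C4) also holds, then for all large $k$,

$$c\,k^{-1/(2^{d+1}-1)}\le\|z^k-z^*\|\le C\,k^{-1/(2^{d+1}-1)}. \tag{17}$$

**Proof** By Theorem 2 and Eq. (10), we may apply Eq. (4) to $(\tilde z^k-r^k,\tilde y^k)$ with $\nu=2^d$. This gives

$$\|z^k-z^*\|\ge c(1+\|\tilde y^k\|)^{-1/(2^d-1)}-C\ell_k. \tag{18}$$

Equation (13) now yields Eq. (16).

Under (C4), Theorems 2 and 3 apply with $\kappa=1/(2^{d+1}-1)$ and give the upper bound in Eq. (17). Since $(1-\kappa)/2=(2^d-1)\kappa$, they also give $\|\tilde y^k\|=O(k^{(2^d-1)\kappa})$ and $\ell_k=o(k^{-\kappa})$. Substitution in Eq. (18) gives the lower bound. ∎

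**Remark 1** The stopping test of Ref. [3] monitors $\|u^k-\tilde u^k\|$. Under (C1)–(C4), the estimates above give $\|z^k-z^*\|\ge c\|u^k-\tilde u^k\|^{2^{-d}}$ for large $k$. A small tolerance therefore gives little assurance about the error.

**Remark 2** Equation (4) does not depend on the algorithm. It applies, for example, to any dual method returning $z^k=P_{\mathcal C}(z_a+A^*y^k)$. If $\|y^k\|=O(k^b)$ with $b>0$, its error under (C1)–(C3) is at least $ck^{-b/(2^d-1)}$.

## 4 Examples

We now exhibit structures satisfying the conditions. In every cell, take the following reference values, which agree on the identified pairs.

| Vertices | $p$ | $q$ | $a_1,a_2,b_1',b_2'$ | $a_1'$ | $a_2',b_1,b_2$ |
|---|---|---|---|---|---|
| $t_v^\circ$ | $0$ | $3$ | $1$ | $-1$ | $-3$ |

They give $\rho_{a_i}=2$, $\rho_{a_1'}=-4$, $\rho_{a_2'}=-2$, $\rho_{b_j}=-\frac12$ and $\rho_{b_j'}=\frac12$. Hence

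$$Z=\begin{pmatrix}6&0&-\frac12&-\frac12\\0&4&0&0\\-\frac12&0&1&0\\-\frac12&0&0&1\end{pmatrix}.$$

This matrix is strictly diagonally dominant, and every cell is admissible.

Form $R_T$, $W_d$ and $\Pi$ for the rows $(1,t_v^\circ)$. The matrix $W_d-\Pi W_d$ is nonzero, has zero row sums, and has its off-diagonal entries on $G_d$. The weighted Laplacians of $G_d$ with positive weights form an open subset of the space of such matrices. We can therefore choose one, $L_G$, with

$$\langle L_G+e_oe_o^{\mathrm T},\,W_d-\Pi W_d\rangle\ne0.$$

Put $K_U=\sum_TR_T+\epsilon L_G$. Fix $\epsilon\in(0,\frac14)$ so small that $K_U$ has graph $G_d$ and $\Pi(K_U+\epsilon e_oe_o^{\mathrm T})$ has positive coefficients. Then (C3) holds for $K_a[U]=K_U+\epsilon e_oe_o^{\mathrm T}$. The matrix $K_U$ is positive semidefinite, and its kernel consists of the constant vectors.

Admissibility and (C3) are open conditions, because $R_T$, $W_d$ and $\Pi$ depend continuously on $X_U$. They are also invariant under $t_v\mapsto a+bt_v$, $b\ne0$, with the first column of $X_U$ fixed. Indeed, this change preserves every $\rho_v$ and multiplies $R_T$ and $W_d$ by $b^{-2}$.

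The host is a system of two unit masses and three unit springs, with

$$M_0=I_2,\qquad K_0=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

Let $h$ be its second vertex. Attach $J$ copies of the chain to $h$, and set

$$\hat M=I_2\oplus0,\qquad\hat K=K_0\oplus K_U\oplus\dots\oplus K_U+\epsilon\sum_{j=1}^J(e_{o_j}-e_h)(e_{o_j}-e_h)^{\mathrm T}. \tag{19}$$

Then $\hat K\succ0$, and the only finite eigenvalues of the structure are $1$ and $3$. Its mode shape matrix $\hat X$ has first row $(1,-1)$ and all other rows $(1,1)$.

### 4.1 An open set of data

**Theorem 5** For every $d\ge1$, there is a connected graph on $n=8d+4$ vertices, of half-bandwidth at most nine, with the following property. Consider all data $(M_a,K_a,X,\Lambda)$ with $M_a\succ0$ diagonal, $K_a\succ0$ having this graph, $m=2$ and $0<\lambda_1<\lambda_2$. On a nonempty open subset of these data, the MLVI has no solution and every run satisfies Eq. (17).

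**Proof** Take $J=1$. Number the host first and then the cells in order, each with its input first and its output last. Each cell occupies ten consecutive indices, which gives the bandwidth.

Let $M_a=I$, $K_a=\hat K$ and $\Lambda=\mathrm{diag}(1,3)$. Give $X$ the host rows of $\hat X$ and the rows

$$\big(1,\ 1+(t_v^\circ-4)/20\big),\qquad v\in U.$$

Conditions (C1) and (C3) hold by affine invariance. Condition (C2) holds because $t_h=1$ and $1/3<t_v<1$. All three persist for nearby data.

For nearby data, keep the off-diagonal entry of $K_0$ and solve each host row of Eq. (1), for the host alone, for its diagonal mass and stiffness entries. These $2\times2$ systems are nonsingular. We obtain a feasible host pair tending to $(M_0,K_0)$ as the perturbation tends to zero. By nonexpansiveness of the projection, the host solution is within $\epsilon+o(1)$ of $(M_0,K_0)$, so it is positive definite. Thus (C4) holds on a neighborhood, and Theorems 2 and 4 apply. ∎

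For instance, $n=44$ gives the exact order $k^{-1/63}$. Two modes are the fewest possible in Theorem 5. For one mode with $\lambda_1>0$, the pair $(I,\lambda_1I)$ is strictly feasible, so multipliers exist.

### 4.2 An exact model with noisy measurements

**Theorem 6** Let $d\ge1$ and $0<\beta<1$. There are $J$ and $\delta_0>0$ such that the structure (19), whose chains are massless, has the following property. Take

$$(M_a,K_a)=(\hat M,\hat K),\qquad X=\hat X+\delta E,\qquad\Lambda=\mathrm{diag}(1+\delta E_1',\,3+\delta E_2'),$$

where $E_1',E_2'$ and the entries of $E$ are independent standard normal variables. For each $0<\delta<\delta_0$, with probability at least $1-\beta$, the MLVI has no solution and every run satisfies Eq. (16).

**Proof** For $v=h$ and for every chain vertex, as $\delta\to0$,

$$\hat t_v:=\frac{t_v-1}{\delta}=\frac{E_{v2}-E_{v1}}{1+\delta E_{v1}}\longrightarrow Y_v:=E_{v2}-E_{v1}.$$

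The $Y_v$ are independent nondegenerate normal variables. Choose $r\in(0,1)$ so that admissibility and (C3) hold whenever $|x_{v1}-1|<r$ and $|t_v-t_v^\circ|<r$ on a chain. Call a copy of the chain *critical* if

$$|Y_v-Y_h+4-t_v^\circ|<r\quad\text{for all its vertices }v.$$

Fix a realization with a critical copy, and regard everything outside that copy as the host. For small $\delta$, the numbers $\hat t_v-\hat t_h+4$ are within $r$ of $t_v^\circ$. They are an affine image of the $t_v$, so (C1) and (C3) hold. They are less than $4$, so $t_v<t_h$. Since $\lambda_2t_v-\lambda_1t_h\to2$, (C2) holds as well.

Given $Y_h$, the copies are critical independently, each with the same positive probability. By dominated convergence, we may choose $J$ so that a critical copy exists with probability greater than $1-\beta$. By Fatou's lemma, for every sufficiently small $\delta$, some copy satisfies (C1)–(C3) with probability at least $1-\beta$. Theorems 2 and 4 finish the proof. ∎

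## 5 Conclusions

For positive lumped masses and $n\ge4$, the variational inequality of Ref. [3] is solvable for all data exactly when the stiffness pattern splits into full blocks. For the patterns constructed here, it is unsolvable on an open set of data. With massless chains, arbitrarily small noise can make it unsolvable with high probability even when the analytical model is exact.

The matrix iterates nevertheless always converge. By Theorems 3 and 5, along $n=8d+4$ the best convergence exponent valid for all data, or merely for almost all data of each pattern, is $2^{-\Theta(n)}$.

The lower bounds are asymptotic, with constants depending on the data. They use specially designed patterns on which the updated pencil is singular, and they do not apply to methods which first remove the degeneracy, such as facial reduction. We have not determined whether the same behavior occurs on open sets for standard beam or plate meshes.
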